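# Limits of weighted ℓ₁ reconstruction from marginal densities over all measurement matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka and Raymond optimized the weights of noiseless weighted ℓ₁ minimization for a random matrix, given the density $\rho_i$ of each independent source component. We ask how much more is gained when the matrix is optimized too. If the signs of the non-zero components have mean $\mu$, then every matrix and every choice of weights needs an asymptotic compression rate at least the average of $1-(1-\rho_i)^2/(1-\mu^2\rho_i^2)$. For sources of one sign an explicit matrix attains this bound, so the optimal rate is exactly the average of $2\rho_i/(1+\rho_i)$. For sources of both signs we determine the optimal saving to leading order as the densities approach one. In that limit, with balanced signs, no matrix improves on the Gaussian one.

## I. Introduction

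A sparse source can often be reconstructed from fewer measurements than it has components. In the usual model one observes $\mathbf y=A\mathbf x^0$, with $A$ a real $M\times N$ matrix, and solves

$$
\min_{\mathbf x}\sum_i w_i|x_i|\quad\text{subject to}\quad A\mathbf x=\mathbf y \tag{1}
$$

with weights $w_i>0$. The ratio $M/N$ is the compression rate. For Gaussian $A$, equal weights and a fraction $\rho$ of non-zero components, reconstruction succeeds above the Donoho–Tanner threshold [1]

$$
\alpha(\rho)=\min_{u\ge0}\{\rho(1+u^2)+2(1-\rho)\chi(u)\}.
$$

Here $\chi(u)=\mathbb E(G-u)_+^2$ and $G$ is standard normal.

Tanaka and Raymond [2] let each component have its own known density $\rho_i$. They found by the replica method that optimal weights lower the threshold to the average of $\alpha(\rho_i)$; see [3], [4] for rigorous treatments of block models. Thus measuring the blocks together costs the same as measuring them separately. They suggested that $\alpha(\rho)$ might measure some form of information carried by a component.

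To test this suggestion one needs lower bounds that hold for every matrix. Universality results such as [5] cover matrices that behave like Gaussian ones. The mean density is a general lower bound, and it is sharp for unrestricted decoders that may fail on exceptional magnitudes [6]. For a single density, better bounds follow from face counts. McMullen's upper bound theorem [7] covers sources of one sign, whose connection with cyclic polytopes and Vandermonde matrices is described in [8]. The theorem of Adin and Stanley (see [9]) covers balanced signs. These counts lead to the curves $2\rho/(1+\rho)$ and $2\rho-\rho^2$, for which we claim no novelty.

Face counts give equal weight to all sign patterns of a given size, so they do not account for unequal densities or biased signs. One can condition on all blocks but one, but then only that block is charged more than its density. This leaves open whether a well designed matrix can share its extra measurements among the blocks. We prove a bound in which the charges add, for arbitrary densities and sign bias.

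Our tool is anisotropy in characteristic two, introduced by Papadakis and Petrotou [10] and developed in [11], [12]. The closest earlier statement is [13, Theorem 8.3], which is essentially the one-colour case of Lemma 1 below. Linear forms supported on colour classes appear in [14], [15]. We prove the version we need in full.

## II. Problem

### A. Joint design of the matrix and the weights

As in [2], the source has the prior

$$
P(\mathbf x^0)=\prod_{i=1}^N\big[\rho_iS(x_i^0)+(1-\rho_i)\delta(x_i^0)\big],
$$

where $S$ has no mass at zero. Let $\mu\in[-1,1]$ be the mean sign under $S$. Reconstruction *succeeds* if $\mathbf x^0$ is the unique solution of (1). The pair $(A,\mathbf w)$ may depend on the densities and on $\mu$. It may be random, but is independent of $\mathbf x^0$.

In asymptotic statements the empirical distribution of the densities is assumed to converge, and $\mathbb E_\rho$ is the average under its limit. Let $\alpha^*$ be the infimum of the rates at which some sequence of designs succeeds with probability tending to one. Define

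$$
\beta_\mu(\rho)=1-\frac{(1-\rho)^2}{1-\mu^2\rho^2},\qquad \beta_\mu(1)=1 .
$$

We establish three results.

1. For every source as above, $\alpha^*\ge\mathbb E_\rho[\beta_\mu(\rho)]$.
2. If $|\mu|=1$, then $\alpha^*=\mathbb E_\rho[2\rho/(1+\rho)]$.
3. If $|\mu|<1$ is fixed and the densities tend uniformly to one, then $1-\alpha^*=(2/\pi+o(1))\,\mathbb E_\rho[(1-\rho)^2]/(1-\mu^2)$.

### B. Recovery of sign patterns

A vector with sign pattern $s\in\{0,\pm1\}^N$ is the unique solution of (1) exactly when

$$
\sum_{s_i\ne0}w_is_ih_i<\sum_{s_i=0}w_i|h_i|\qquad\text{for all }0\ne\mathbf h\in\ker A. \tag{2}
$$

This condition persists when entries of $s$ are set to zero. Success therefore extends to the whole closed cone $C_s=\{(s_ia_i)_i:a_i\ge0\}$.

Our first bound uses only this property. Let $f:\mathbb R^N\to\mathbb R^M$ be any continuous encoder and $g$ any decoder. Call $s$ *recovered* if $g(f(\mathbf x))=\mathbf x$ for every $\mathbf x\in C_s$.

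Identify $s$ with the subset $\{(i,s_i):s_i\neq0\}$ of $V=\{1,\dots,N\}\times\{+,-\}$. The recovered patterns form a simplicial complex $K$ on $V$, and $f$ is injective on $\bigcup_{s\in K}C_s$. We may assume that $K$ is non-empty. Our aim is to bound $\Pr(s\in K)$ for $s=\operatorname{sign}\mathbf x^0$.

## III. Analysis for arbitrary measurements

### A. Overview

The face ring $\mathbb F[K]$ is the quotient of $\mathbb F[X_v:v\in V]$ by the monomials whose supports are not in $K$. The probability $\Pr(s\in K)$ is a normalized value of its Hilbert series.

We colour $V$ by density and sign. Injectivity of $f$ will force the face ring to vanish in high degrees once we divide out a number of linear forms in each colour. The encoder need not respect the colours, and only the *total* number of forms is compared with $M$. This is the source of additivity.

### B. A coloured obstruction

Partition $V$ into colours $V_c$. Choose integers $j_c$ with $0\le2j_c\le|V_c|$, and put $j=\sum_cj_c$. Form a $2j\times V$ matrix $(a_{kv})$ with $2j_c$ rows of colour $c$. Its entries are distinct indeterminates where the row and column have the same colour, and zero elsewhere. Set

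$$
\mathbb F=\mathbb F_2(a_{kv}),\qquad \theta_k=\sum_va_{kv}X_v .
$$

**Lemma 1.** *If $2j>M$, then every monomial having degree $j_c$ in each colour $c$ is zero in $\mathbb F[K]/(\theta_1,\dots,\theta_{2j})$.*

*Proof.* All chains have coefficients in $\mathbb F$, so orientations can be ignored.

*Step 1: the van Kampen cochain.* Let $\Sigma$ be the unit ℓ₁ sphere in $\mathbb R^V$. Its faces are the pairs $(\sigma,\tau)$ of disjoint subsets of $V$, not both empty, which record the positive and negative coordinates. Let $e\in H^1(\Sigma/\pm;\mathbb F)$ be the class of the double cover.

Order $V$ and take a real $(2j-1)\times V$ Vandermonde matrix with increasing nodes. Its kernel has no non-zero vector with fewer than $2j$ non-zero entries. On each set of $2j$ coordinates it has exactly one line, whose signs alternate.

The projectivized kernel is Poincaré dual to $e^{2j-1}$. It misses the $(2j-2)$-skeleton. It meets a $(2j-1)$-cell $\{\sigma,\tau\}$ exactly when $\sigma$ and $\tau$ interlace, and then once and transversally. Hence the indicator $\nu$ of the interlacing cells represents $e^{2j-1}$. Two facts follow.

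* (a) $\nu$ vanishes on the image of every cycle of $\Sigma$, because $e$ pulls back to zero.
* (b) $\nu$ vanishes on every cycle of $\Sigma_K/\pm$, where $\Sigma_K$ consists of the faces with $\sigma,\tau\in K$.

To see (b), note that the positive and negative parts of a point of $\Sigma_K$ specify distinct vectors $\mathbf x\in C_\sigma$ and $\mathbf x'\in C_\tau$. So $f(\mathbf x)-f(\mathbf x')$ is a continuous odd map $\Sigma_K\to\mathbb R^M\setminus\{0\}$. On $\Sigma_K/\pm$ the class $e$ is therefore pulled back from $\mathbb{RP}^{M-1}$, and $e^{2j-1}=0$ there because $2j-1\ge M$.

*Step 2: an additive quadratic form.* Let $\Omega$ be the space of linear functionals on the degree-$j$ forms of $\mathbb F[X]$ that vanish on all multiples of the $\theta_k$. Write $X^\sigma=\prod_{v\in\sigma}X_v$, and let $a_U$ be the submatrix with columns in $U$. For $\omega,\omega'\in\Omega$ define a chain on the faces with $|\sigma|=|\tau|=j$ by

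$$
z_{\omega,\omega'}(\sigma,\tau)=\omega(X^\sigma)\,\omega'(X^\tau)\det a_{\sigma\cup\tau}.
$$

This chain is a cycle. Indeed, for $|\sigma'|=j-1$ the coefficient of $(\sigma',\tau)$ in its boundary is

$$
\omega'(X^\tau)\;\omega\Big(X^{\sigma'}\sum_{v\in V}\det(a_{\sigma'},a_v,a_\tau)X_v\Big),
$$

where the terms with $v\in\sigma'\cup\tau$ vanish. By cofactor expansion the inner sum is a linear combination of the $\theta_k$, so the coefficient is zero. The same holds with the two sides exchanged.

The cycle $z_{\omega,\omega}$ is invariant under the antipodal map, so its coefficients define a cycle of $\Sigma/\pm$. Let $Q(\omega)$ be the value of $\nu$ on it:

$$
Q(\omega)=\sum_{\{\sigma,\tau\}\text{ interlacing}}\omega(X^\sigma)\,\omega(X^\tau)\det a_{\sigma\cup\tau}.
$$

The cross term in $Q(\omega+\omega')$ is the value of $\nu$ on the image of $z_{\omega,\omega'}$, which vanishes by (a). Hence

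$$
Q(\omega+\omega')=Q(\omega)+Q(\omega'),\qquad Q(\lambda\omega)=\lambda^2Q(\omega). \tag{3}
$$

*Step 3: a formula for $Q$.* For a map $\phi:\{1,\dots,2j\}\to V$ put $a_\phi=\prod_ka_{k\phi(k)}$. Call $\phi$ *even* if all its fibres have even size. In that case define the monomial $m_\phi$ by $m_\phi^2=\prod_kX_{\phi(k)}$. We claim that

$$
Q(\omega)=\sum_{\phi\text{ even}}a_\phi\,\omega(m_\phi)^2. \tag{4}
$$

(This has the shape of the Parseval–Rayleigh identities of Adiprasito, Papadakis and Petrotou.)

Both sides satisfy (3). As $\mathbb F$ is infinite, $\Omega$ is spanned by the evaluations at points $h\in\mathbb F^V$ where all $\theta_k$ vanish. It suffices to check (4) for such an evaluation.

Each set of size $2j$ has one unordered interlacing split, and determinants equal permanents in characteristic two. So the left side of (4) is

$$
\sum_{\phi\text{ injective}}a_\phi h_\phi,\qquad h_\phi=\prod_kh_{\phi(k)}.
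$$

The number of permutations $\pi$ with $\phi\circ\pi=\phi$ is a product of factorials, and is odd exactly when $\phi$ is injective. The sum thus equals

$$
\sum_\pi\ \sum_{\phi:\,\phi\circ\pi=\phi}a_\phi h_\phi .
$$

The terms for $\pi$ and $\pi^{-1}$ cancel unless $\pi^2$ is the identity. If $\pi$ fixes some $k$, the inner sum has the factor $\theta_k(h)=0$. Only involutions without fixed points remain. The number of these preserving $\phi$ is a product of odd double factorials when $\phi$ is even, and is zero otherwise. This proves (4).

*Step 4: conclusion.* Suppose that $\omega\in\Omega$ also vanishes on the monomials whose supports are not in $K$. Then $z_{\omega,\omega}$ lies in $\Sigma_K$, so $Q(\omega)=0$ by (b).

The non-zero $a_\phi$ are distinct squarefree monomials in the indeterminates. They are therefore linearly independent over the subfield of squares of $\mathbb F$. By (4), $\omega(m_\phi)=0$ for every even $\phi$ with $a_\phi\ne0$.

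Every monomial in the statement is such an $m_\phi$: assign the $2j_c$ rows of colour $c$ in pairs to its $j_c$ factors of that colour. The monomial is thus annihilated by every functional on the degree-$j$ part of the quotient, and so is zero there. ∎

### C. From the face ring to the success probability

**Lemma 2.** *Suppose that the densities take at most $L$ values, all less than one. If $z>0$ and*

$$
M\le\sum_i\beta_\mu(\rho_i)-z\sqrt N-4L,
$$

*then $\Pr(s\in K)\le4L\,e^{-z^2/(32L)}$.*

*Proof.* Group the components into blocks of equal density, and give each block two colours, one for each sign. For a colour $c$ let $n_c$ be the size of its block. Let $p_c$ and $q_c$ be the probabilities that a component of the block has that sign and the opposite sign. Put

$$
t_c=\frac{p_c}{1-q_c}<1,\qquad
\gamma_c=(1-q_c)\frac{2t_c}{1+t_c}=\frac{2p_c(1-q_c)}{1+p_c-q_c}.
$$

In a block of density $\rho$ we have $p_c+q_c=\rho$ and $p_c-q_c=\pm\mu\rho$. The two values of $\gamma_c$ for the block therefore add up to

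$$
\frac{2\rho-\rho^2-\mu^2\rho^2}{1-\mu^2\rho^2}=\beta_\mu(\rho).
$$

Choose

$$
\Delta_c=\frac z2\sqrt{n_c/L},\qquad j_c=\max\{0,\lfloor(n_c\gamma_c-\Delta_c)/2\rfloor\}.
$$

There are at most $2L$ colours, and $\sum_c\Delta_c\le z\sqrt N$ by Cauchy–Schwarz. Hence $\sum_c2j_c>M$, and Lemma 1 applies.

*Covering the ring.* Let $R_c\subseteq\mathbb F[K]$ be spanned by the products of three factors:

* a polynomial in the forms $\theta_k$ of colour $c$;
* a monomial of degree less than $j_c$ in the variables of colour $c$;
* an arbitrary monomial $u$ in the other variables.

By Lemma 1, a monomial of degree at least $j_c$ in every colour lies in the ideal generated by the $\theta_k$. By induction on degree, $\mathbb F[K]$ is generated as an $\mathbb F[\theta]$-module by the remaining monomials. Thus $\mathbb F[K]=\sum_cR_c$, where $R_c=0$ if $j_c=0$.

For a subspace $R$ graded by the colours, put

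$$
H(R)=\prod_i(1-\rho_i)\sum_{\mathbf k}\dim R_{\mathbf k}\prod_ct_c^{k_c}.
$$

Since $t_c/(1-t_c)=p_c/(1-p_c-q_c)$, the monomials supported exactly on a given pattern contribute the probability of that pattern. Consequently

$$
\Pr(s\in K)=H(\mathbb F[K])\le\sum_cH(R_c). \tag{5}
$$

*Estimating one term.* Fix $c$ with $j_c\ge1$, and drop the subscript from $n,q,t,\gamma,j,\Delta$. Fix the monomial $u$, whose support we may assume is a sign pattern. It annihilates each variable of colour $c$ whose opposite occurs in $u$. Let $n'$ be the number of other variables of colour $c$.

If $n'>2j$, the $2j$ forms of colour $c$ stay linearly independent when restricted to these variables. Extend them to a coordinate system. The first two factors then span the polynomials of degree less than $j$ in the other $n'-2j$ coordinates. Their share of the full Hilbert series $(1-t)^{-n'}$ is

$$
\psi(n')=(1-t)^{n'-2j}\sum_{k<j}\binom{n'-2j+k-1}{k}t^k
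=\Pr\{\mathrm{Bin}(n'-j-1,t)\le j-1\}.
$$

Set $\psi(n')=1$ for $n'\le2j$. The further relations in $\mathbb F[K]$ can only lower dimensions. Summing over $u$ averages over the part of $s$ outside colour $c$, and gives

$$
H(R_c)\le\mathbb E\,\psi(n'),\qquad n'\sim\mathrm{Bin}(n,1-q).
$$

By Hoeffding's inequality, $n'\ge n(1-q)-\Delta/2$ except with probability $e^{-\Delta^2/(2n)}$. On that event

$$
\frac{2t}{1+t}\,n'\ge n\gamma-\frac\Delta2\ge2j+\frac\Delta2 .
$$

It follows that $n'>2j$ and $t(n'-j-1)-(j-1)\ge\Delta/4$. A second use of Hoeffding's inequality gives $\psi(n')\le e^{-\Delta^2/(8n)}$. Thus

$$
H(R_c)\le2e^{-\Delta^2/(8n)}=2e^{-z^2/(32L)},
$$

and (5) completes the proof. ∎

## IV. Main results

### A. A lower bound for every design

**Theorem 1.** *Let the densities and $\mu$ be arbitrary, and let $0<\eta\le1$. If $M\le\sum_i\beta_\mu(\rho_i)-\eta N$, then for every matrix and all weights, (1) succeeds with probability at most*

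$$
\frac{36}{\eta}\exp\Big(-\frac{\eta^3N}{1152}\Big).
$$

*For any continuous encoder and any decoder, the same bound holds for the probability that the sign pattern is recovered in the sense of Section II-B. In particular, $\alpha^*\ge\mathbb E_\rho[\beta_\mu(\rho)]$.*

*Proof.* Condition on the design. We may assume $\eta^2N\ge144$, since otherwise the bound exceeds one.

Put $L=\lceil8/\eta\rceil\le9/\eta$, and round each density down to $\{0,1/L,\dots,(L-1)/L\}$. This amounts to setting some entries of $s$ to zero at random, so it cannot decrease $\Pr(s\in K)$. Since

$$
0\le\beta_\mu'(\rho)=\frac{2(1-\rho)(1-\mu^2\rho)}{(1-\mu^2\rho^2)^2}\le2,
$$

the rounding lowers $\sum_i\beta_\mu(\rho_i)$ by at most $\eta N/4$. Also $4L\le\eta N/4$. Now apply Lemma 2 with $z=\eta\sqrt N/2$. ∎

### B. The exact threshold for sources of one sign

For $|\mu|=1$ we have $\beta_\mu(\rho)=2\rho/(1+\rho)$. The following design attains this value. Its polynomial certificate is the classical one for cyclic polytopes, and the densities enter only through the order of the columns.

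**Theorem 2.** *Let $|\mu|=1$ and label the components so that $\rho_1\le\dots\le\rho_N$. Take $w_i=1$ and $A_{ki}=i^{k-1}$ for $1\le k\le M$. If $z>0$ and*

$$
M\ge\sum_i\frac{2\rho_i}{1+\rho_i}+2+z\sqrt N,
$$

*then (1) succeeds with probability at least $1-e^{-z^2/2}$. Consequently*

$$
\alpha^*=\mathbb E_\rho\Big[\frac{2\rho}{1+\rho}\Big].
$$

*Proof.* By symmetry take $\mathbf x^0\ge0$. Scan the indices in increasing order. Whenever $i$ is in the support and is not yet covered, select the pair $\{i,i+1\}$. Let $J$ be the number of selected pairs.

Suppose that $2J\le M-1$, and let $\mathbf x$ be feasible with $\|\mathbf x\|_1\le\|\mathbf x^0\|_1$. The first row of $A$ gives $\sum_ix_i=\|\mathbf x^0\|_1$, so $\mathbf x\ge0$.

Let $P(t)=\prod(t-i)(t-i-1)$, the product being over the selected pairs. It vanishes on those pairs and is positive at every other integer. Its degree is at most $M-1$, so

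$$
\sum_iP(i)x_i=\sum_iP(i)x_i^0=0 .
$$

Thus $\mathbf x$ is supported on the selected pairs. The corresponding columns of $A$ are linearly independent, and hence $\mathbf x=\mathbf x^0$.

It remains to bound $J$. The probability $\pi_i$ that a pair starts at $i$ satisfies $\pi_0=0$ and $\pi_i=\rho_i(1-\pi_{i-1})$. With $b_i=\rho_i/(1+\rho_i)$ this reads $\pi_i=b_i+b_i(\pi_i-\pi_{i-1})$. The $b_i$ are non-decreasing, so summation by parts gives

$$
\mathbb EJ=\sum_ib_i+b_N\pi_N-\sum_{i<N}\pi_i(b_{i+1}-b_i)\le\sum_ib_i+\tfrac12 .
$$

No adjacent pair contains two of the starting points. So $J$ is the least number of adjacent pairs covering the support, and it changes by at most one when one component changes. McDiarmid's inequality gives

$$
\Pr\big(2J>2\,\mathbb EJ+z\sqrt N\big)\le e^{-z^2/2}.
$$

This proves the first claim. The value of $\alpha^*$ follows from Theorem 1. ∎

For sources of one sign, then, the optimum over all matrices is additive: joint measurement of the blocks has no asymptotic advantage over separate measurement. With a fixed number of blocks of density below one, Lemma 2 and Theorem 2 locate the optimal $M$ within $O(\sqrt N)$ at any fixed success probability in $(0,1)$.

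### C. Dense sources of both signs

**Theorem 3.** *Let $|\mu|<1$ and $\kappa=\sqrt{1-\mu^2}$. Suppose that every $\rho_i\ge1-\varepsilon$, where $0<\varepsilon\le\kappa^2/36$. Then, with an absolute implied constant,*

$$
1-\alpha^*=\frac2\pi\,\frac{\mathbb E_\rho[(1-\rho)^2]}{1-\mu^2}\,\big(1+O(\sqrt\varepsilon/\kappa)\big).
$$

*Proof.* Write $\varepsilon_i=1-\rho_i$ and $c_0=\sqrt{2/\pi}$.

*Two estimates.* First,

$$
\mathbb E|\sigma G+y/2|\le c_0\sqrt{\sigma^2+y^2}\qquad(\sigma\ge0,\ y\in\mathbb R). \tag{6}
$$

By scaling and continuity take $\sigma=1$. The even function $y\mapsto\mathbb E|G+y|$ equals $c_0$ at zero and has second derivative at most $c_0$. So the left side is at most $c_0(1+y^2/8)$, which suffices for $y^2\le1$. For $y^2\ge1$ its square is at most $1+y^2/4\le\frac58(1+y^2)$, and $\frac58<\frac2\pi$.

Second, Goldstein's mean central limit theorem [16] states the following. A sum of independent centred variables $Y_k$ with total variance $\sigma^2>0$ is within Wasserstein-1 distance $\sigma^{-2}\sum_k\mathbb E|Y_k|^3$ of $\sigma G$. This distance is at most $\max_k\|Y_k\|_\infty$.

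*The bound for every design.* Fix a design with failure probability at most $\delta$. We may take it to be deterministic, and absorb the weights into the columns of $A$. Let $d=N-M\ge1$, and let $\Pi$ be the orthogonal projection onto a $d$-dimensional subspace of $\ker A$.

Put $\ell_i=\Pi_{ii}$. Call $i$ *light* if $\ell_i\le\varepsilon$, and *heavy* otherwise. Let $d_1$ and $d_2$ be the sums of $\ell_i$ over the light and the heavy indices, so that $d=d_1+d_2$. Put $D=d_1+d_2/2$. Then

$$
D\ge d/2,\qquad D^2\ge d_1d. \tag{7}
$$

Generate $s$ from independent signs $\xi_i$ of mean $\mu$ by setting entry $i$ to zero independently with probability $\varepsilon_i$. The variables $\zeta_i=(\xi_i-\mu)/\kappa$ have mean zero and variance one, and $|\zeta_i|\le2/\kappa$. Define a vector of $\ker A$ by

$$
h_i=\sum_{k\text{ light}}\Pi_{ik}\zeta_k+\frac12\sum_{k\text{ heavy}}\Pi_{ik}\zeta_k ,
$$

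and put

$$
Z=\sum_is_ih_i-\sum_{s_i=0}|h_i|.
$$

By (2), $Z\le0$ on success. In all cases $Z\le\sqrt N\|\mathbf h\|_2\le2N/\kappa$. Since $\mathbf h$ is independent of the set of zeros,

$$
(1-\varepsilon)\kappa D-\sum_i\varepsilon_i\,\mathbb E|h_i|\le\mathbb EZ\le2\delta N/\kappa. \tag{8}
$$

For heavy $i$ we have $\mathbb E|h_i|\le\sqrt{\ell_i}\le\ell_i/\sqrt\varepsilon$. These indices contribute at most $\sqrt\varepsilon\,d$ to the sum in (8).

For light $i$, the coefficients of the first sum in $h_i$ satisfy $|\Pi_{ik}|\le\sqrt{\ell_i\ell_k}\le\sqrt{\varepsilon\ell_i}$. Condition on the second sum, replace the first by a Gaussian using [16], and apply (6). Jensen's inequality and $\sum_k\Pi_{ik}^2=\ell_i$ then give

$$
\mathbb E|h_i|\le c_1\sqrt{\ell_i},\qquad c_1=c_0+2\sqrt\varepsilon/\kappa .
$$

By Cauchy–Schwarz the light indices contribute at most $c_1(d_1\sum_i\varepsilon_i^2)^{1/2}$.

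Insert both estimates in (8), multiply by $d/D$, and use (7). The result is

$$
(\kappa-3\sqrt\varepsilon)\,d\le c_1\Big(d\sum_i\varepsilon_i^2\Big)^{1/2}+\frac{4\delta N}{\kappa}.
$$

Letting $N\to\infty$ and $\delta\to0$ yields

$$
1-\alpha^*\le\frac{c_1^2}{(\kappa-3\sqrt\varepsilon)^2}\,\mathbb E_\rho[(1-\rho)^2]. \tag{9}
$$

*A matching design.* Take $M-1$ Gaussian rows and the single row $(w_1,\dots,w_N)$. (Tanaka [17] observed, by the replica method, that a biased matrix helps when the signs are unbalanced.) On the feasible set, the objective of (1) differs by a constant from

$$
F(\mathbf x)=\sum_iw_i(|x_i|-\mu x_i).
$$

We use the following consequence of [18, Theorem II and Section 4]. Let $\mathbf G$ be standard normal in $\mathbb R^N$ and put $T=\mathbb E_{\mathbf G}\operatorname{dist}^2(\mathbf G,\partial F(\mathbf x^0))$. With at least $T+\sqrt{8N\log(4/\delta)}$ Gaussian measurements, $\mathbf x^0$ is the unique feasible minimizer of $F$ with probability at least $1-\delta$.

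The quantity $T$ is a sum of independent terms, one for each component. A non-zero component contributes $1+w_i^2(\xi_i-\mu)^2$. A zero component contributes $\chi(w_i(1+\mu))+\chi(w_i(1-\mu))$. Since $\chi(u)\le\frac12-c_0u+\frac12u^2$ for $u\ge0$, term $i$ has mean at most

$$
1-2c_0\varepsilon_iw_i+(\kappa^2+2\varepsilon)w_i^2 .
$$

Choose $w_i=c_0\varepsilon_i/(\kappa^2+2\varepsilon)+1/N$. The terms are bounded, so $T$ is within $o(N)$ of its mean with probability tending to one. Hence

$$
1-\alpha^*\ge\frac{c_0^2}{\kappa^2+2\varepsilon}\,\mathbb E_\rho[(1-\rho)^2].
$$

Together with (9) this proves the theorem. ∎

Expanding the Gaussian curve gives $1-\alpha(\rho)=\frac2\pi(1-\rho)^2(1+O(1-\rho))$. For dense sources with balanced signs, the saving found in [2] is therefore optimal to leading order among all matrices. For fixed $|\mu|<1$, matrix design multiplies it by $1/(1-\mu^2)$ to leading order, and by no more.

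## V. A two-block example

Consider the source used in [2], with two equal blocks of densities $0.8$ and $0.2$.

| Design or bound | Sources covered | Rate |
|---|---|---|
| Gaussian matrix, equal weights [2] | any $S$ | $0.8313$ |
| Gaussian matrix, optimal weights [2] | any $S$ | $0.7427$ |
| Lower bound for all designs (Theorem 1) | $\mu=0$ | $0.66$ |
| Optimum over all designs (Theorem 2) | $\mu=\pm1$ | $11/18\approx0.6111$ |
| Mean-density lower bound | any $S$ | $0.5$ |

The experiments of [2] used normally distributed non-zero values, for which $\mu=0$. Optimal weighting saved about $0.089$ in rate. No change of matrix or weights can save more than a further $0.083$.

Since $\beta_\mu$ decreases with $|\mu|$, no conditional prior $S$ allows (1) to work below the rate $11/18$. Every prior of one sign attains this rate.

## VI. Conclusion

We have bounded the gain available from optimizing the matrix along with the weights. The lower bound is a sum of componentwise costs, and it holds for all densities and every sign bias. For sources of one sign it is attained. There $2\rho/(1+\rho)$ has the role that [2] proposed for $\alpha(\rho)$: it is the exact additive cost of a component, both for ℓ₁ minimization and for continuous encoders that must recover all magnitudes on a typical support.

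For sources of both signs we have determined the optimum only to leading order in the dense limit, and its value at fixed densities is not settled here. All results concern exact measurements. The matrix of Theorem 2 is ill-conditioned, and we make no claim about its behaviour under noise.
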